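# Self-Stabilizing Medium Access Control with Degree-Optimal Slot Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed medium access control (MAC) protocol is given for static, synchronized wireless networks of arbitrary topology, in which stations exchange short, error-free messages with their one-hop and two-hop peers. A station that has $d$ such peers, and knows this number, obtains one uninterrupted collision-free slot occupying exactly $1/(d+1)$ of each cycle. No larger fraction can be guaranteed in terms of $d$. From any initial state, a network of $n$ stations converges with probability at least $1-\eta$ in $O(\Delta^2\log\Delta+\log(n/\eta))$ cycles, where $\Delta$ is the largest value of $d$. If the slots are shortened by a fraction $\varepsilon\le 1/2$, the term $\Delta^2\log\Delta$ can be replaced by $(1/\varepsilon)^{O(1/\varepsilon)}\log^2\Delta$. The results extend to multicast and to multiple channels.

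## I. Introduction

Stations within two hops of each other cannot broadcast at the same time without causing a collision. A self-stabilizing MAC protocol lets them find a repeating collision-free schedule from any initial state, using local information only. Two questions arise for such a protocol: how long a slot does each station obtain, and how soon is the schedule formed?

Hui, Guo and Berry [1] introduced multi-resolution protocols, in which station $r$ divides each cycle into $2^{l_r}$ slots and selects one of them by a voting rule. They proved convergence whenever the resolutions admit a collision-free configuration, without a bound on the convergence time. For arbitrary topologies, their sufficient resolution is
$$
\overline l_r=\Big\lceil\log_2\max_{r'\in V_r^2\cup\{r\}}(1+d_{r'})\Big\rceil, \tag{1}
$$
where $V_r^2$ is the set of one-hop and two-hop peers of $r$, and $d_r=|V_r^2|$. A related protocol that uses only collision feedback has a convergence bound exponential in the number of stations [2].

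Several other works assign one contiguous slot to each station. The algorithms in [3], [4] take $O(\log n)$ cycles and need much weaker signaling than [1]. Their guaranteed slot length is a constant, at most $1/2$, divided by the largest nearby degree. Amir et al. [5] give a vertex of degree $d$ a periodic schedule with period $2^{\lceil\log_2(1+d)\rceil}$, using $O(\log\Delta)$ coloring phases from a clean start. Reversing the binary digits of their residues gives a configuration in the model of [1], so the maximum in (1) can be dropped. This is the best earlier single-slot guarantee in terms of $d_r$ known to us, and it still loses a factor approaching two.

The full share $1/(1+d_r)$ is known to be feasible if it may be split into many pieces [6, Theorem 1.2]. Distributed algorithms for fragmented schedules appear in [7], [8]. Such schedules need not leave room for a packet of the corresponding length.

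This paper obtains the full share in a single slot. Under the assumptions of Section II (a static, synchronized network with error-free state exchange and known $d_r$), its contributions are the following.

1. In Sections III-A and III-B, every station obtains a slot of length exactly $1/(1+d_r)$, which is optimal as a function of $d_r$. The convergence time is $O(\Delta^2\log\Delta+\log n)$ with high probability.
2. In Section III-C, slots of length $(1-\varepsilon)/(1+d_r)$ are obtained in $O(\log^2\Delta+\log n)$ cycles for each fixed $\varepsilon>0$. The term $\log n$ is necessary for protocols without identifiers and with bounded randomness per cycle.
3. In Section IV, a variant of the protocol converges for all feasible binary resolutions, as in [1]. At the resolution (1) it needs only $O(\log^2\Delta+\log n)$ cycles, whereas the voting rule recommended in [1] can need exponentially many.
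4. Sections V and VI extend the first two results to multicast and to multi-channel networks.

The existence argument adapts the moving-knife procedure of Dubins and Spanier [9] to a conflict graph. Contention is resolved by Luby's method [10], with the edge count of Métivier et al. [11]; self-stabilizing versions of that method appear in [12]. Moving to the first available color is a familiar rule in self-stabilizing coloring [13]. What we add is a ranking of non-nested slots under which these ideas apply, an analysis that treats all ranks simultaneously, and a slot design that needs only logarithmically many ranks.

## II. System Model

The network is an undirected graph on a set $V$ of $n$ stations. Let $V_r$ be the set of one-hop peers of $r$. We call the members of $V_r^2$ the *contenders* of $r$, and put $\Delta=\max\{2,\max_r d_r\}$. As in [1], the topology is static, traffic is saturated, and cycles are synchronized.

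A cycle is identified with $(0,1]$, and a *slot* is a subinterval $(a,b]$. Station $r$ has a finite set $S_r$ of *states*, which until Section VI are pairwise disjoint slots. States of different stations are regarded as distinct even if they are the same interval. Unlike in [1], slots of different stations need not be nested.

In a *configuration*, each station either holds one state, in which it transmits, or is silent. Two states *collide* if they overlap and their stations are contenders. A configuration is *collision-free* if no station is silent and no two held states collide. If station $r$ then has a slot of length $w_r$, the broadcast throughput of [1] is
$$
\rho_{\rm BC}=\frac1n\sum_{r\in V}|V_r|\,w_r .
$$

Each station knows $d_r$. It need not know $n$ or $\Delta$, and the protocol makes no use of identifiers. In each cycle, a station exchanges two error-free messages with its contenders in a separate control frame. The protocol of [1] uses one such exchange per cycle. Placing ours in alternate cycles would double the time bounds. For single-channel broadcast with the resolutions of Section III, a station's message has $O(\log\Delta)$ bits.

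A protocol has *converged* when the configuration is collision-free and never changes again. Our protocol may leave a collision-free configuration before it converges.

## III. Broadcast in Networks with Arbitrary Topologies

### A. Determining the Number of States

If resolutions are nested and consist of equal slots, consecutive resolutions differ by a factor of at least two. To avoid the rounding loss, we therefore give up nesting. A short slot can then overlap two slots of a contender, so counting overlaps no longer shows that $1+d_r$ slots are enough.

We count instead with priorities. Give each state a *rank* from a totally ordered set. State $x$ *blocks* state $y$ if they collide and $\operatorname{rank}x\le\operatorname{rank}y$. The ranking is *admissible* if
$$
x\text{ blocks }y\quad\Longrightarrow\quad\text{the right endpoint of }x\text{ lies in }y. \tag{2}
$$
Under an admissible ranking, a state blocks at most one state of each contender.

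The *end-time ranking*, which orders slots by their right endpoints, is always admissible. For example, $(1/3,2/3]$ overlaps both halves of the cycle but blocks only the second.

**Theorem 1.** *If every station $r$ has at least $1+d_r$ pairwise disjoint slots, of any lengths and positions, then a collision-free configuration exists. In particular, every station can have a slot of length $1/(1+d_r)$. For no $d$ can a longer slot be guaranteed to all stations with $d_r=d$.*

*Proof:* Start with all stations silent, and examine the states in order of their right endpoints. Give a state to its station if that station is silent and the state collides with none given out earlier.

If $r$ remains silent, each of its slots is blocked by a state held by a contender. By (2), at least $1+d_r$ disjoint slots then each contain one of at most $d_r$ endpoints, which is impossible.

For the last statement, consider $d+1$ stations that all hear each other. ∎

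### B. Multi-Resolution MAC Protocol

Two distinct states are *rivals* if they collide or belong to the same station. In a given configuration, a state is

- *barred* if some held rival has rank at most its own;
- *open* if it is neither held nor barred;
- *doomed* if it is both held and barred.

The protocol has an integer parameter $Q_r$, which is $8|S_r|$ unless stated otherwise.

> **Protocol 1** (one cycle at station $r$)
>
> 1. Exchange held states with the contenders, and determine the open states of $r$.
> 2. Give each open state an independent uniform *tag* from $\{1/Q_r,2/Q_r,\dots,1\}$.
> 3. If there is an open state, bid for one that has the least tag among the open states of least rank.
> 4. Exchange bids and their tags. A bid *wins* if its tag is strictly smaller than that of every colliding bid of equal rank.
> 5. If the bid of $r$ wins, move to that state. Otherwise, become silent if the current state is doomed, and make no change if it is not.

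A winner may displace stations that hold states of higher rank. The next theorem shows that these disturbances die out. Its proof uses only that contention between stations and collision between their states are symmetric relations.

**Theorem 2.** *Suppose that at most $R$ ranks occur, and that for every station $r$:*

- *(C1) whatever states its contenders hold, some state of $r$ is blocked by none of them;*
- *(C2) each state of $r$ has at most $Q_r/4$ rivals of its own rank;*
- *(C3) $|S_r|\le M$ and $1+d_r\le M$.*

*Let $n_0\le n$ be the number of stations that have an open or doomed state in the initial configuration. The probability that Protocol 1 has not converged after $t$ cycles is at most*
$$
n_0\,(3M)^{8R}e^{-t/32}. \tag{3}
$$

*Proof:* Suppose first that no state is open or doomed. No station is silent, since by (C1) a silent station has an open state. No two held states collide, since one of them would be doomed. No station bids or becomes silent. Hence the protocol has converged.

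Number the ranks $1,\dots,R$ and put $D=M^2$. By (C3), a state has at most $(M-1)+(M-1)M=D-1$ rivals. Let $\Gamma_i$ be the graph whose vertices are the open states of rank $i$ and whose edges join rivals. Call its vertices and edges its *elements*. Define
$$
Y_{2i-1}=\#\{\text{doomed states of rank }i\},\qquad
Y_{2i}=\#\{\text{elements of }\Gamma_i\},
$$
and put $Z_\ell=\sum_{j<\ell}Y_j$. Fix the current configuration, and let primes denote values after one cycle. We show that
$$
\mathbb E\,Y'_\ell\le\tfrac{15}{16}Y_\ell+2D^2Z_\ell,\qquad 1\le \ell\le 2R. \tag{4}
$$

*1) Doomed states.* Let $x$, of rank $i$, be doomed after the cycle. Let $y$ be a rival of rank at most $i$ that is then held. Since $x$ was kept or won, it was not barred before the cycle. Thus $y$ was not held before, so $y$ was open and won.

Suppose that $y$ has rank $i$. Since $y$ was open, $x$ was not held before, so $x$ also won. Then $x$ and $y$ are colliding bids of equal rank that both won, which is impossible. Hence $x$ is a rival of a previously open state of rank less than $i$. This gives $Y'_{2i-1}\le DZ_{2i-1}$ and proves (4) for odd $\ell$.

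*2) New elements.* Let $x$ be a vertex of $\Gamma_i'$ but not of $\Gamma_i$. Before the cycle, $x$ was held or barred. So some state $y$ of rank at most $i$, either $x$ or a rival of $x$, was released during the cycle.

Either $y$ was doomed, or its station won a bid. In the second case the winning state was an open rival of $y$, and so had strictly lower rank than $y$. There are therefore at most $Z_{2i}$ such states $y$. Each accounts for at most $D$ new vertices, and each new vertex lies on at most $D-1$ edges. Every new edge has a new endpoint. Hence at most $D^2Z_{2i}$ elements of $\Gamma_i'$ are not in $\Gamma_i$.

*3) Old elements.* Call a vertex of $\Gamma_i$ a *leader* if its tag is strictly smaller than the tags of all its neighbors in $\Gamma_i$. A leader *covers* itself, its neighbors, and all edges incident to these vertices. It covers at most $D^2$ elements. If it wins, none of them belongs to $\Gamma'_i$.

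A leader wins unless its station has an open state of lower rank. Each station has at most one leader in $\Gamma_i$, so at most $Z_{2i}$ leaders fail to win. If $C$ is the number of covered elements, step 2 now gives
$$
Y'_{2i}\le Y_{2i}-C+2D^2Z_{2i}. \tag{5}
$$

To estimate $\mathbb E\,C$, we follow [11], allowing for the finite precision of the tags. Generate the tag of $x\in S_r$ as $\lceil Q_rU_x\rceil/Q_r$, with the $U_x$ independent and uniform on $(0,1)$. Write $N[x]$ and $\deg x$ for the closed neighborhood and the degree of $x$ in $\Gamma_i$. For adjacent $x$ and $y$, let $A_{xy}$ be the event that $x$ is a leader and $U_x$ is the least value on $N[x]\cup N[y]$.

The value $U_x$ is least with probability at least $1/(\deg x+\deg y)$. Given this, it is the minimum of at least two uniform variables, so $U_x\le1/2$ with probability at least $3/4$. Given also that $U_x=u\le 1/2$, each neighbor $z$ of $x$ has $U_z$ uniform on $(u,1)$, and so $U_z\le u+1/Q_r$ with probability at most $2/Q_r$. By (C2), with probability at least $1/2$ this happens for no neighbor, and then $x$ is a leader. Hence
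$$
\Pr(A_{xy})\ge\frac{3}{8(\deg x+\deg y)}.
$$

For fixed $y$, the events $A_{xy}$ are disjoint, and each implies that all edges at $y$ are covered. Let $\Gamma_i$ have $E$ edges and $I$ isolated vertices. The expected number of covered edges is at least
$$
\frac12\sum_y\sum_{x\sim y}\frac{3\deg y}{8(\deg x+\deg y)}=\frac{3E}{16}.
$$
Isolated vertices are leaders, and $Y_{2i}\le I+3E$. Therefore $\mathbb E\,C\ge I+3E/16\ge Y_{2i}/16$. With (5), this proves (4) for even $\ell$.

*4) Combining the ranks.* Put $\Lambda=81D^2=(3M)^4$ and
$$
\Phi=\sum_{\ell=1}^{2R}\Lambda^{2R-\ell}Y_\ell .
$$
By (4),
$$
\mathbb E\,\Phi'\le\Big(\frac{15}{16}+\frac{2D^2}{\Lambda-1}\Big)\Phi\le\frac{31}{32}\,\Phi .
$$
Initially $\sum_\ell Y_\ell\le n_0MD$, so $\Phi\le n_0\Lambda^{2R}$. The integer $\Phi$ is at least one whenever the protocol has not converged. Markov's inequality gives (3). ∎

If the ranking is admissible and $|S_r|>d_r$ for all $r$, then (C1) and (C2) hold. Indeed, the contenders block at most $d_r$ states of $r$. Also, a state of $r$ blocks every colliding state of its own rank, so it has at most $|S_r|-1+d_r<Q_r/4$ rivals of that rank. This yields the main result.

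**Theorem 3.** *In any network, let each station $r$ divide the cycle into $1+d_r$ equal slots and execute Protocol 1 with the end-time ranking. From any initial configuration, with probability at least $1-\eta$, the protocol converges within*
$$
\big\lceil 256(\Delta+1)^2\ln(3\Delta+3)+32\ln(n/\eta)\big\rceil
$$
*cycles. The resulting throughput is*
$$
\rho_{\rm BC}=\frac1n\sum_{r\in V}\frac{|V_r|}{1+d_r}.
$$

*Proof:* The ranks are fractions $j/m$ with $1\le j\le m\le\Delta+1$. Apply Theorem 2 with $R=(\Delta+1)^2$ and $M=\Delta+1$. ∎

If the states of $k$ stations are corrupted after the protocol has reached a configuration with no open or doomed state, then $n_0\le k(\Delta+1)$. The recovery time given by (3) is then independent of the size of the network.

### C. Convergence Speed-up by Framing

The term $\Delta^2$ arises because decisions propagate from one end of the cycle to the other. Cutting the cycle into short frames lets different frames settle in parallel. However, no single frame length suits stations whose slot lengths differ widely.

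We therefore group the stations into tiers, each with its own frame length. A station near the boundary between two tiers gives up part of the cycle. The boundaries vary across the cycle, so that every station gives up only a small part. This staggering is a form of the shifting technique of Hochbaum and Maass [14].

Fix an integer $q\ge8$. Divide the cycle into *zones* $(j/q,(j+1)/q]$, $0\le j<q$. The *thresholds* of zone $j$ are the integers $4+j+iq$, $i\ge0$.

Consider a station that needs $m$ slots. Its *scale* is the integer $k$ with $q^k\le m<q^{k+1}$. Its slot length $w$ is the largest multiple of $q^{-k-2}$ not exceeding $(1-3/q)/m$. Its slots are laid out as follows.

1. If $k\le1$, the slots are $((i-1)w,iw]$ for $1\le i\le m$. They have *tier* $0$.
2. If $k\ge2$, the station skips every zone that has $k+1$ or $k+2$ as a threshold. In any other zone, let $h$ be the number of thresholds that are at most $k$. Let $b$ be the largest of them, or $b=2$ if $h=0$. Cut the zone into *frames* of length $q^{1-b}$, and fill each frame from the left with as many slots as fit. These slots have tier $h$. The station retains the first $m$ slots obtained in the cycle.

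The *position* of a slot of tier $0$ is its right endpoint. For a higher tier, it is the distance from the start of the frame to the right endpoint, divided by the frame length. Rank the slots first by decreasing tier, and then by increasing position.

**Theorem 4.** *Let $0<\varepsilon\le1/2$ and $q=\lceil4/\varepsilon\rceil$. With $m=1+d_r$, the construction gives station $r$ exactly $1+d_r$ slots, each of length at least $(1-\varepsilon)/(1+d_r)$. In any network and from any initial configuration, Protocol 1 then converges with probability at least $1-\eta$ within*
$$
O\big(q^{q+2}\log^2\Delta+\log(n/\eta)\big)
$$
*cycles, where the implied constant is absolute.*

*Proof:* *1) Length and number of slots.* Since $q^{-k-2}<1/(qm)$, we have $w>(1-4/q)/m\ge(1-\varepsilon)/m$. For $k\le1$, the $m$ slots fit because $mw<1$.

Let $k\ge2$. An integer is a threshold of at most one zone, so at most two zones are skipped. A frame has length $F=q^{1-b}\ge q^{1-k}\ge qw$, and so holds $\lfloor F/w\rfloor\ge(1-1/q)F/w$ slots. The total number of slots obtained is at least
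$$
\frac{(1-2/q)(1-1/q)}{w}\ge\frac{1-3/q}{w}\ge m .
$$

Two properties of the construction are used below.

- (a) All slot endpoints of a station of scale $k$ are multiples of $q^{-k-2}$.
- (b) If a station of scale $k$ has a slot meeting a zone, then every threshold of that zone exceeding $k$ is at least $k+3$.

For $k\ge2$, property (b) is the skipping rule. For $k\le1$, it holds because all thresholds are at least $4$.

*2) Admissibility.* Let $x$ and $y$ overlap, with $\operatorname{rank}x\le\operatorname{rank}y$.

Suppose they have the same tier. If it is $0$, their positions are their right endpoints. If it is positive, they lie in the same zone, so they have the same $b$ and lie in the same frame. In both cases $x$ ends no later than $y$, and (2) follows.

Otherwise $x$ has the larger tier $h\ge1$. It lies in a frame of length $q^{1-b}$, where $b$ is the $h$-th threshold of its zone. The slot $y$ meets that zone and has a smaller tier, so its station has scale $k'<b$. By (b), $k'+2\le b-1$. By (a), the endpoints of $y$ are then multiples of $q^{1-b}$. Hence $y$ contains the whole frame of $x$, and (2) holds.

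*3) Number of ranks.* For a slot of tier $0$, property (b) gives $k\le q$. By (a), its position is a multiple of $q^{-q-2}$.

For a slot of positive tier, the next threshold after $b$ is $b+q$, so (b) gives $k\le b+q-3$. Its position is a multiple of $q^{-k-2}/q^{1-b}$, and hence of $q^{-q}$.

Positions lie in $(0,1]$, and every tier is at most $\log_2(\Delta+1)$. Thus
$$
R\le q^{q+2}\big(1+\log_2(\Delta+1)\big).
$$
Theorem 2 with $M=\Delta+1$ completes the proof. ∎

The factor $q^{q+2}$ is large, so Theorem 4 improves on Theorem 3 only asymptotically.

The dependence on $n$ in both theorems is necessary, by a standard symmetry argument (compare [4, Section 6]). Suppose all stations run the same program without identifiers, and in each cycle draw an independent sample from a distribution on at most $\sigma\ge2$ values, determined by $d_r$. For even $n$, place two stations at each of the points $1,\dots,n/2$ on a line, with transmission range one, so that $\Delta\le9$. Start collocated stations in the same internal state.

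Each pair draws identical samples for $t$ cycles with probability at least $\sigma^{-t}$, independently of the other pairs. Such a pair is still colliding or silent. Hence, for $t\le\log_\sigma(n/2)$, the protocol has not converged with probability at least $1-1/e$.

## IV. Broadcast with Binary Resolutions

We now return to the state spaces of [1], where station $r$ has $2^{l_r}$ equal slots. Rank the slots by increasing length. Overlapping slots are nested, so this ranking is admissible.

To cover resolutions with $2^{l_r}\le d_r$ as well, we add one flag bit to the exchanged state.

> **Protocol 2** (one cycle at station $r$)
>
> 1. If $r$ is unflagged, execute Protocol 1.
> 2. If $r$ is flagged, make no bid. If it is silent or collides with a flagged contender, draw a uniformly random slot. Otherwise keep the current slot.
> 3. For the next cycle, set the flag if and only if $2^{l_r}\le d_r$ or some contender $r'$ with $l_{r'}<l_r$ is flagged.

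**Theorem 5.** *Let $l_r\le L$ for all $r$, where $L\ge1$, and let the initial states and flags be arbitrary.*

1. *If a collision-free configuration exists, Protocol 2 converges with probability one.*
2. *If $2^{l_r}>d_r$ for all $r$, it converges with probability at least $1-\eta$ within $O(L^2+\log(n/\eta))$ cycles. For the resolution (1), this is $O(\log^2\Delta+\log(n/\eta))$.*

*Proof:* By induction on $l_r$, the flag of $r$ is constant after $l_r+1$ cycles. Under the hypothesis of part 2, all flags are therefore off after $L+1$ cycles. Theorem 2 then applies with $R=L+1$ and $M=2^L$.

For part 1, wait until the flags are constant. We treat the flagged stations by a reachability argument of the kind used in [2]. Fix a collision-free target configuration. In each cycle, with probability at least $2^{-Ln}$, every flagged station that redraws picks its target slot. If any station redraws, at least one redrawing station was not at its target, so the number of flagged stations at their targets increases. Hence, from any configuration, the flagged stations stop moving within $n$ cycles with probability at least $2^{-Ln^2}$. They therefore stop almost surely, holding slots that do not collide with each other.

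A flagged contender $r'$ of an unflagged station $r$ has $l_{r'}\ge l_r$. Its slot overlaps exactly one slot of $r$, and bars that slot permanently. Delete all such slots. After one more cycle, none of them is held.

Each unflagged station now has more slots than unflagged contenders, and these stations execute Protocol 1 among themselves. Conditions (C1)–(C3) hold with the original $Q_r$, so they converge almost surely by Theorem 2. ∎

No comparable time bound holds for the voting rule recommended in [1]. In that rule, each $r'\in V_r\cup\{r\}$ casts one unit of vote on the states of $r$. The whole unit goes to the current state if $r$ collides with no station in $V_{r'}\cup\{r'\}$. A station whose votes all go to its current state stays there. Otherwise a common constant may be added to all totals, and a state with positive total $v$ is chosen with probability proportional to $e^{Jv}$, for a fixed $J>0$.

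Consider a line with transmission range one. Place one station at each of $-1,0,1$ and $k$ stations at each of $-2,2$, so that $n=2k+3$. By (1), every station has $2^{\lceil\log_2n\rceil}<2n$ slots. Start the stations at $\pm1$ in the same slot, and give every other station a slot of its own.

Only the two colliding stations can move. Each receives at least $k+1$ units of vote for its current state and at most one for any other. The configuration therefore changes with probability at most $4ne^{-Jk}$ per cycle. The expected convergence time is at least $e^{Jk}/(4n)$, which is exponential in $n$. On the same network, Protocol 2 needs $O(\log^2n)$ cycles with high probability.

## V. Extension to Multicast

Let station $r$ transmit to a set $D_r\subseteq V_r$. Two distinct transmitting stations $r$ and $r'$ are now contenders if $D_r$ meets $V_{r'}\cup\{r'\}$ or $D_{r'}$ meets $V_r\cup\{r\}$. These are exactly the pairs whose simultaneous transmission disturbs an intended receiver.

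Let $c_r\le d_r$ be the number of contenders of $r$. We assume that $r$ knows $c_r$ and can recognize the messages of its contenders.

**Theorem 6.** *Theorems 3 and 4 hold for multicast, with slot lengths $1/(1+c_r)$ and at least $(1-\varepsilon)/(1+c_r)$, respectively. In the first case, the multicast throughput is $\frac1n\sum_r|D_r|/(1+c_r)$, summed over the transmitting stations.*

*Proof:* The new contention relation is symmetric. The proofs of Theorems 2–4 use no other property of it. ∎

For comparison, the sufficient resolution in [1] takes the maximum of $1+c_{r'}$ over $r$ and its contenders, and rounds it up to a power of two.

## VI. Multi-Channel Networks

Suppose there are $K$ orthogonal channels, and a station either transmits on one of them or listens to all. A state is now a pair consisting of a channel and a slot. For broadcast, states of one-hop peers collide whenever their slots overlap. States of stations exactly two hops apart collide if their slots overlap and their channels agree.

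The sufficient resolution given in [1] for this model is still (1). The following one takes advantage of the additional channels.

**Theorem 7.** *Suppose each station knows $|V_r|$ and $d_r$, and put*
$$
m_r=1+|V_r|+\Big\lfloor\frac{d_r-|V_r|}{K}\Big\rfloor .
$$
*From any initial configuration, with probability at least $1-\eta$, Protocol 1 converges with slots of length $1/m_r$ in $O(\Delta^2\log(K\Delta)+\log(n/\eta))$ cycles. With $\varepsilon$ and $q$ as in Theorem 4, it converges with slots of length at least $(1-\varepsilon)/m_r$ in $O(q^{q+2}\log\Delta\log(K\Delta)+\log(n/\eta))$ cycles.*

*Proof:* Give station $r$ either $m_r$ equal slots with the end-time ranking, or the slots and ranking of Section III-C with $m=m_r$. Each of its $Km_r$ states inherits the rank of its slot.

By (2), a state blocks at most $K$ states of a one-hop peer and at most one state of any other contender. Since
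$$
K|V_r|+(d_r-|V_r|)<Km_r=|S_r|,
$$
condition (C1) holds. The same inequality shows that a state of $r$ has fewer than $2|S_r|$ rivals of its own rank, which gives (C2). Since $m_r\le\Delta+1$, the bounds on $R$ are unchanged. Apply Theorem 2 with $M=K(\Delta+1)$. ∎

## VII. Conclusion

Resolutions need not be nested for a collision-free schedule to be formed by state exchange. In a static, synchronized network, each station can obtain the share $1/(1+d_r)$ as a single slot, from any initial state, in time polynomial in $\Delta$ and logarithmic in $n$. Any fixed fraction less than one of this share can be obtained in time polylogarithmic in both.

We do not know whether the exact share can be reached in polylogarithmic time, or whether the dependence on $1/\varepsilon$ in Theorem 4 can be made polynomial. Our slot lengths also do not subsume the clique-based ones that [1] gives for one-dimensional networks and networks with chordal squares. For those resolutions, Theorem 5 gives convergence but in general no fast time bound.
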